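# On Finding the Best Basis of a Signal from Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A best basis search on noisy data is meant to find a basis which suits the noiseless signal. We determine how well any rule can do this, for the wavelet packets of a nontrivial finite filter and Gaussian white noise of known variance. Let $K$ be the signal length and $n\to\infty$ the size of the smallest nodes, and let the tree have depth at most $n^{o(1)}$. We compare the ideal risk of the selected basis with the larger of the best ideal risk and $\eta K$, where $\eta=n^{-\beta+o(1)}$ and $0<\beta<1$. If $n\eta^2$ stays away from zero, the minimax ratio exceeds 1 by a term of order $1/\sqrt{\log(2+n\eta^2)}$. If $n\eta^2\to0$ and the depth is much larger than $\log\log(1/(n\eta^2))$, the ratio is asymptotic to a constant times $\log(1/(n\eta^2))$. We characterize this constant, which equals $4/\pi$ when $\beta=1/2$. For the entropy criterion, with bounded signal-to-noise ratio and depth above a constant, the minimax regret is of order $K/\log n$. The Coifman–Wickerhauser algorithm attains all three bounds when its criterion is suitably corrected.

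## 1 Introduction

The algorithm of Coifman and Wickerhauser [CW1] selects a wavelet packet basis by optimizing an additive criterion over a binary tree. Krim and Pesquet [KP1] stressed that noise makes this criterion random. They found its limit law under pure noise for a fixed partition, and proposed to make the search robust by testing the splits. Their proposal raises a more basic question: how close can a basis selected from noisy data come to the best basis of the noiseless signal?

In [DJ1], and later in [BM1, DLM], oracle inequalities were proved for thresholding in a selected basis. Bounds of this type place the ideal risk of the selected basis within a factor of order $\log K$ of the best one. In [KT⁺], the basis was chosen by estimating the risk of thresholding. These works are about the estimate of the signal, which loses a logarithmic factor even in a known basis. They do not tell how much is lost by the search itself.

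In this paper, we determine that loss. The tree has depth $J$, its smallest nodes hold $n=K2^{-J}$ coefficients, and the noise is Gaussian, white and of unit variance. Let $\Lambda(\eta)$ be the minimax ratio of the denoising criterion of the noiseless signal in the selected basis to the larger of its best value and $\eta K$. The threshold $\chi$ of the criterion is fixed. Suppose that $n\to\infty$, $1\le J\le n^{o(1)}$ and $\eta=n^{-\beta+o(1)}$ with $0<\beta<1$. We prove the following.

- If $n\eta^2$ stays away from zero, then $\Lambda(\eta)-1\asymp1/\sqrt{\log(2+n\eta^2)}$ (Theorem 4.2). The search is thus asymptotically lossless when $n\eta^2\to\infty$.
- If $\ell=\log(1/(n\eta^2))\to\infty$ and $J/\log\ell\to\infty$, then $\Lambda(\eta)\sim\lambda\ell/\chi^2$ (Theorem 4.3). The constant $\lambda\in[4/\pi,2]$ depends only on $\beta$, and equals $4/\pi$ when $\beta=1/2$.
- For the entropy criterion and signals of bounded energy per sample, the minimax regret is of order $K/\log n$, once $J$ exceeds a constant (Theorem 4.4).

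The first bound is attained by a tree of tests of the kind suggested in [KP1]. For these tests we also prove an oracle inequality valid for every signal and every depth.

Several of our tools come from the estimation of nonsmooth functionals in a single known basis. Approximation and nearly indistinguishable priors were used in [LNS, CL1], Fourier deconvolution in [Ji1, CV1], and duality between priors and estimators in [PW1]. A change of regime at square-root sparsity is known there up to constant factors [CV1, CCT]; see also [KM⁺]. Hardness of estimating the criteria does not by itself imply hardness of choosing among them, since all of them depend on the same signal. Our lower bounds must therefore control every node of the tree at once.

Section 2 fixes the notation. In Section 3, we construct the corrected criteria. In Section 4, we prove the matching lower bounds, and Section 5 concludes. The appendices treat the correlations between wavelet packets and the extremal problem which defines $\lambda$.

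## 2 Preliminaries and Formulation

### 2.1 Wavelet Packet Decomposition

Let $(h_k)$ be a real filter supported on $L$ consecutive integers, with at least two nonzero taps, such that $\sum_lh_lh_{l-2k}=\delta_k$. Put $g_k=(-1)^kh_{1-k}$. We use the periodized wavelet packet decomposition of $\mathbb R^K$, with $K=2^Jn$, down to depth $J$.

A node $v$ of depth $j$ carries a set $B_v$ of $n_v=K2^{-j}$ orthonormal vectors, called *atoms*. They are the cyclic translates, by multiples of $2^j$, of a vector supported on an arc of length at most $L2^j$. The span of $B_v$ is the orthogonal sum of the spans of its two children. A *partition* $\mathcal P$ is the set of leaves of a pruned tree, and $B_{\mathcal P}=\bigcup_{v\in\mathcal P}B_v$ is an orthonormal basis. We write $s_a=\langle s,a\rangle$.

The tree has at most $2K/n$ nodes, and summing over all of them gives
$$\sum_v\sqrt{n_v}\le 4K/\sqrt n.\tag{1}$$
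Appendix A provides a number $\rho\in(0,1)$, depending only on the filter, such that for $n\ge L$
$$|\langle a,a'\rangle|\le\rho^{d}\quad\text{if the depths of the atoms }a,a'\text{ differ by }d.\tag{2}$$

### 2.2 Energy Concentration Measures

Fix $\chi>0$, and let $f(t)=\min(t^2,\chi^2)$ and $\gamma(t)=(t^2-\chi^2)_+$. Up to sign, the denoising criterion of [KP1] is
$$R(s,\mathcal P)=\sum_{a\in B_{\mathcal P}}f(s_a)=\|s\|^2-\sum_{a\in B_{\mathcal P}}\gamma(s_a).\tag{3}$$
We put $R^*(s)=\min_{\mathcal P}R(s,\mathcal P)$. For $\chi=1$, this is the ideal risk of [DJ1]. Since $|f(t)-f(t')|\le|t^2-t'^2|$,
$$\max_{\mathcal P}|R(s,\mathcal P)-R(s',\mathcal P)|\le\|s-s'\|\,(\|s\|+\|s'\|).\tag{4}$$
The entropy criterion, which is to be maximized, is
$$\mathcal I(s,\mathcal P)=\sum_{a\in B_{\mathcal P}}\mathcal I(s_a),\qquad \mathcal I(t)=t^2\log t^2 .$$

### 2.3 Model

We observe $x=s+z$, where $s\in\mathbb R^K$ is unknown and $z$ has independent $\mathrm N(0,1)$ entries. A *rule* $\hat{\mathcal P}$ is any partition computed from $x$, possibly with randomization. For $\eta>0$ and a fixed $A>0$, define
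$$\Lambda(\eta)=\inf_{\hat{\mathcal P}}\ \sup_{s\in\mathbb R^K}\frac{\mathrm E\,R(s,\hat{\mathcal P})}{\max\{R^*(s),\eta K\}},\tag{5}$$
$$\Xi=\inf_{\hat{\mathcal P}}\ \sup_{\|s\|^2\le AK}\mathrm E\Big\{\max_{\mathcal P}\mathcal I(s,\mathcal P)-\mathcal I(s,\hat{\mathcal P})\Big\}.\tag{6}$$
In both quantities, the criteria are evaluated on the noiseless signal. Asymptotic statements assume that the filter, $\chi$ and $A$ are fixed, and that
$$n\to\infty,\qquad 1\le J\le n^{o(1)},\qquad \eta=n^{-\beta+o(1)}\ \text{ for a fixed }\beta\in(0,1).\tag{H}$$
The letters $C,c$ denote positive constants which may depend on the fixed quantities. The variable $Z$ is $\mathrm N(0,1)$, with density $\varphi$.

Fix a real even Schwartz function $k$ whose Fourier transform equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $k_T(t)=Tk(Tt)$, and define $\kappa_T$ by $\hat\kappa_T(\omega)=\hat k(\omega/T)e^{\omega^2/2}$. Convolution with $k_T$ preserves polynomials. By the definition, and by bounding the derivatives of $\hat\kappa_T$,
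$$\kappa_T*\varphi=k_T,\qquad\int(1+|t|)^3|\kappa_T(t)|\,dt\le Ce^{T^2}\quad(T\ge1).\tag{7}$$

## 3 Best Basis Search with Corrected Criteria

Each rule of this section optimizes a sum of node costs built from $\sum_{a\in B_v}u(x_a)$, and so is computed by the algorithm of [CW1]. The function $u$ is chosen so that its mean $U(\theta)=\mathrm E\,u(\theta+Z)$ is comparable to the noiseless criterion.

### 3.1 A Search by Tests

**Proposition 3.1** *For each $\varepsilon\in(0,1]$, there are a bounded function $u$ and a number $c_\varepsilon\le Ce^{C/\varepsilon^2}$, depending only on $\varepsilon$ and $\chi$, with the following property. For all $K$, $J$ and $s$, a minimizer $\hat{\mathcal P}$ of*
$$\sum_{v\in\mathcal P}\Big(\sum_{a\in B_v}u(x_a)+c_\varepsilon\sqrt{n_v}\Big)\tag{8}$$
*satisfies*
$$\mathrm E\,R(s,\hat{\mathcal P})\le\min_{\mathcal P}\Big\{(1+\varepsilon)R(s,\mathcal P)+2c_\varepsilon\sum_{v\in\mathcal P}\sqrt{n_v}\Big\}.\tag{9}$$

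*Proof.* Take $u=f*\kappa_T-(f*k_T)(0)$. By (7), $U=f*k_T-(f*k_T)(0)$ and $M=\|u\|_\infty\le Ce^{T^2}$. As $f$ is Lipschitz, $|U-f|\le C/T$.

The distribution $f''-2$ consists of a bounded function and two point masses, and it vanishes on $(-\chi,\chi)$. Hence $|U''-2|\le C/T$ on $[-\chi/2,\chi/2]$. Since $U(0)=U'(0)=0$, it follows that $|U-f|\le Cf/T$ everywhere. With $T=C'/\varepsilon$, we obtain
$$|U-f|\le\varepsilon f/3.\tag{10}$$

Let $\xi_v=\sum_{a\in B_v}(u(x_a)-U(s_a))$ and $X_v=|\xi_v|/(M\sqrt{n_v})$. The variables $X_v$ at a given depth are independent, and Hoeffding's lemma gives $\mathrm Ee^{X_v}\le2e^{1/2}<4$. Let $\mathcal T$ be the tree with leaves $\mathcal P$, let $\mathcal T_j$ be its set of nodes of depth at most $j$, and put
$$Y_j=\max_{\mathcal P}\Big\{\sum_{v\in\mathcal T_j\text{ of depth }j}X_v-|\mathcal T_j|\log16\Big\}.$$
There are at most $2^t$ pruned trees with $t$ nodes. Thus $\mathrm Ee^{Y_j}\le\sum_{t\ge1}2^t4^t16^{-t}=1$, and $\mathrm EY_j\le0$.

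With $c_0=(1-2^{-1/2})^{-1}$, we have
$$\sum_j\sqrt{K2^{-j}}\,|\mathcal T_j|\le c_0\sum_{v\in\mathcal T}\sqrt{n_v}\le c_0^2\sum_{v\in\mathcal P}\sqrt{n_v}.$$
The second inequality holds because $\sqrt{n_v}$, at an internal node, is $2^{-1/2}$ times the sum of the values at its children. As $c_0^2\log16<35$, the choice $c_\varepsilon=35M$ gives
$$\mathrm E\max_{\mathcal P}\sum_{v\in\mathcal P}\big(|\xi_v|-c_\varepsilon\sqrt{n_v}\big)\le M\sum_j\sqrt{K2^{-j}}\,\mathrm EY_j\le0 .$$
Comparing (8) at $\hat{\mathcal P}$ and at a fixed $\mathcal P$, we get
$$\mathrm E\sum_{a\in B_{\hat{\mathcal P}}}U(s_a)\le\sum_{a\in B_{\mathcal P}}U(s_a)+c_\varepsilon\sum_{v\in\mathcal P}\sqrt{n_v}.$$
Together with (10), this proves (9). □

Note that a node $v$ is replaced by a subpartition $\mathcal P_v$ only if the criterion falls by at least $c_\varepsilon(\sum_{w\in\mathcal P_v}\sqrt{n_w}-\sqrt{n_v})$. This is a test on the difference of criteria studied in [KP1]. The guarantee (9) holds for an arbitrary signal, and accounts for the dependence of $\mathcal P_v$ on the data.

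### 3.2 Very Sparse Signals

When $n\eta^2\to0$, the last term of (9) may far exceed $\eta K$, and another criterion is needed. In this case $\beta\ge1/2$, and we set
$$\ell=\log\frac1{n\eta^2},\qquad b=\lim\frac{\log(n\eta)}{\ell}=\frac{1-\beta}{2\beta-1}\in(0,\infty].\tag{11}$$
Let $\mathcal A_b$ be the class of subharmonic functions $\psi$ on $\mathbb C$ such that, for all real $t$ and $\omega$,
$$\psi(t+i\omega)\le\frac{t^2+\omega^2-1}2,\qquad\psi(t+i\omega)\le\frac{b+\omega^2}2,\qquad\psi(t)\le0.\tag{12}$$
The first two conditions will control the variance of the criterion at small and at large coefficients, and the third will control its mean. Define
$$\Psi_b(t)=\sup_{\psi\in\mathcal A_b}\psi(t),\qquad\lambda(b)=\inf\{t^2:\ t>0,\ \Psi_b(t)=0\}.\tag{13}$$
By Lemma B.1, $\lambda$ is nonincreasing, with $\lambda(0+)=2$ and $\lim_{b\to\infty}\lambda(b)=\lambda(\infty)=4/\pi$.

**Proposition 3.2** *If (H) holds and $n\eta^2\to0$, then $\Lambda(\eta)\le(\lambda(b)+o(1))\,\ell/\chi^2$. The bound is attained by minimizing an additive criterion.*

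*Proof.* Fix $\tau>\sqrt{\lambda(b)}$. If $b=\infty$, Lemma B.1 lets us replace it by a finite value for which this inequality still holds. In either case, $n\eta\ge e^{(b-o(1))\ell}$.

Lemma B.2 provides $\delta\in(0,\min(1,b))$ and, for large $\ell$, an even entire function $W$ which increases on $[0,\infty)$ from 0 to 1 and satisfies
$$|W(\zeta)|\le e^{(1-\delta)|\zeta|^2/2-(1+\delta)\ell/2},\tag{14}$$
$$(1+|\zeta|^2)\,|1-W(\zeta)|\le e^{(1-\delta)(\operatorname{Im}\zeta)^2/2+(b-\delta)\ell/2},\tag{15}$$
$$\theta^2(1-W(\theta))\le1\quad\text{for real }|\theta|\ge\tau\sqrt\ell.\tag{16}$$
Put $U(\zeta)=\zeta^2(1-W(\zeta))+\chi^2W(\zeta)$. By (14) and the Schwarz lemma, $W(\theta)\le\theta^2/\chi^2$ for $|\theta|\le\chi$. With (16), this gives, for large $\ell$,
$$f\le U\le(\tau^2\ell/\chi^2)\,f\quad\text{on }\mathbb R.\tag{17}$$

Define $u(y)=\mathrm E\,U(y+iZ)$. This function is real, and it is bounded by (15). The mean value property gives $\mathrm E\,u(\theta+Z)=U(\theta)$. The Hermite coefficients of $u(\theta+\cdot)$ are therefore the Taylor coefficients of $U$ at $\theta$. If $\zeta$ has density $\pi^{-1}e^{-|\zeta|^2}$, Parseval's identity (the Bargmann isometry) yields
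$$\operatorname{Var}\{u(\theta+Z)-Z^2\}=\mathrm E\,|U(\theta+\zeta)-U(\theta)-\zeta^2|^2 .$$
For $|\theta|\le\chi$, write $U(\zeta)=\zeta^2-(\zeta^2-\chi^2)W(\zeta)$. Then (14) bounds the variance by $8\theta^2+Ce^{-(1+\delta)\ell}$. For $|\theta|>\chi$, (15) bounds it by $Ce^{(b-\delta)\ell}$. Hence
$$\operatorname{Var}\{u(\theta+Z)-Z^2\}\le V_0+V_1f(\theta),\qquad V_0=Ce^{-(1+\delta)\ell},\quad V_1=Ce^{(b-\delta)\ell}.\tag{18}$$

Let $\hat{\mathcal P}$ minimize $\sum_{a\in B_{\mathcal P}}u(x_a)$. The sum $\sum_{a\in B_{\mathcal P}}(z_a^2-1)$ does not depend on $\mathcal P$. So $\hat{\mathcal P}$ also minimizes $\sum_{a\in B_{\mathcal P}}U(s_a)+\sum_{v\in\mathcal P}\xi_v$, where now
$$\xi_v=\sum_{a\in B_v}\big(u(x_a)-U(s_a)-z_a^2+1\big).$$
With $R_v=\sum_{a\in B_v}f(s_a)$, we have $\mathrm E\xi_v=0$ and $\mathrm E\xi_v^2\le n_vV_0+V_1R_v$. For fixed $\varepsilon\in(0,1)$,
$$\mathrm E(|\xi_v|-\varepsilon R_v)_+\le\sqrt{2n_vV_0}+V_1/(2\varepsilon).$$
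This follows from Cauchy–Schwarz if $V_1R_v\le n_vV_0$, and from $(t-c)_+\le t^2/(4c)$ otherwise. Summing over all nodes and using (1) and (17), we find
$$(1-\varepsilon)\,\mathrm E\,R(s,\hat{\mathcal P})\le\frac{\tau^2\ell}{\chi^2}R^*(s)+CK\Big(\sqrt{\frac{V_0}n}+\frac{V_1}{\varepsilon n}\Big).$$
The last term is $o(\eta K)$. Finally, let $\varepsilon\downarrow0$ and $\tau^2\downarrow\lambda(b)$. □

### 3.3 The Entropy Criterion

**Proposition 3.3** *Let $n\to\infty$ and $J\le n^{o(1)}$. Put $u=\mathcal I*\kappa_T$ with $T^2=\frac14\log n$. A maximizer of $\sum_{a\in B_{\mathcal P}}u(x_a)$ has expected regret at most $CK/\log n$, uniformly over $\|s\|^2\le AK$.*

*Proof.* Here $U=\mathcal I*k_T$. Since $\mathcal I(t)=T^{-2}\mathcal I(Tt)-t^2\log T^2$, we have $\|U-\mathcal I\|_\infty=T^{-2}\|\mathcal I*k-\mathcal I\|_\infty$. The last norm is finite, because $\mathcal I$ is the sum of a bounded function and a function with bounded third derivative.

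By (7), $|u'(y)|\le Ce^{T^2}(1+|y|)\log(2+|y|)$. As $s_a^2\le AK$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}u(x_a)\le Ce^{2T^2}(1+s_a^2)\log^2K.$$
Let $\xi_v=\sum_{a\in B_v}(u(x_a)-U(s_a))$. Applying Cauchy–Schwarz at each depth, we bound the expected regret by
$$2K\|U-\mathcal I\|_\infty+2\sum_v\mathrm E|\xi_v|\le\frac{CK}{\log n}+Cn^{1/4}\log K\sum_{j\le J}\sqrt{2^jK}.$$
The last term is $Kn^{-1/4+o(1)}$, since $\log K=n^{o(1)}$. □

## 4 Statistical Limits of the Search

### 4.1 Signals with a Hidden Depth

All three lower bounds use the same kind of random signal. Fix $m\ge2$ and depths $j_0\le j_1<\dots<j_m=J$. The nodes of depth $j_0$ are called *bands*, and each has $N=K2^{-j_0}$ atoms.

Cut the time axis into $m$ arcs whose lengths differ by at most one. For a band $v$, let $S_{v,i}$ be the set of atoms of depth $j_i$ in the subtree of $v$ which are supported in the $i$th arc. Then $|S_{v,i}|=(1+O(1/n))N/m$, and the union $S$ of all these sets is orthonormal.

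Give the bands independent labels $\iota_v$, uniform on $\{1,\dots,m\}$. Let $\pi_+$ and $\pi_-$ be symmetric laws, and put $s=\sum_{a\in S}\theta_aa$. Given the labels, the $\theta_a$ are independent, with law $\pi_+$ on the sets $S_{v,\iota_v}$ and law $\pi_-$ elsewhere.

Let $\Delta$ be the total variation distance between $(\pi_+*\varphi)^{\otimes N}$ and $(\pi_-*\varphi)^{\otimes N}$. By Pinsker's inequality,
$$\Delta^2\le N\,D(\pi_+,\pi_-),\qquad D(\pi_+,\pi_-)=\int\frac{(\pi_+*\varphi-\pi_-*\varphi)^2}{\pi_-*\varphi}.\tag{19}$$
Symmetrizing two laws by a random sign does not increase $D$.

Suppose that $F_1,\dots,F_m\ge0$ are computed from $x$ and have sum at most 1. Then, for each band $v$,
$$\mathrm E\,F_{\iota_v}\le1/m+\Delta.\tag{20}$$
Indeed, given the other labels, each of the $m$ possible laws of $x$ is within $\Delta$ of the law obtained by using $\pi_-$ throughout $v$.

In two of the proofs, we take $j_i=J-2d(m-i)$ for $0\le i\le m$ and some integer $d$. We then call a node *exposed* if it lies in the subtree of a band $v$ and its depth differs from $j_{\iota_v}$ by less than $d$. The $m$ ranges of depths are disjoint, so (20) gives, for every rule,
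$$\mathrm E\sum_{w\in\hat{\mathcal P}\text{ exposed}}n_w\le(1/m+\Delta)K.\tag{21}$$
By (2), an atom of an unexposed node has inner product at most $\rho^d$, in absolute value, with every atom of $\bigcup_vS_{v,\iota_v}$.

The next lemma bounds what can be gained from atoms other than those used to build the signal.

**Lemma 4.1** *Let $s'=\sum_{a\in S'}\theta'_aa$ with $S'\subset S$. Suppose that the $\theta'_a$ are independent and symmetric, with $|\theta'_a|\le M$ and $\mathrm P(\theta'_a\ne0)\le p\le1$. Let $S''$ be a set of atoms such that $|\langle a,a'\rangle|\le\rho_1$ for all $a\in S'$ and $a'\in S''$. Then, for every integer $r\ge2$,*
$$\sum_{a'\in S''}\mathrm E\,\gamma(s'_{a'})\le\chi^2(M/\chi)^{2r}pK\big(C\rho_1^{2r-4}+(2r)^{2r}(J+1)p\big).$$

*Proof.* We have $\gamma(t)\le\chi^2(t/\chi)^{2r}$. Expand $\mathrm E(s'_{a'})^{2r}$ and group the terms by their pattern of equal indices. There are at most $(2r)^{2r}$ patterns, and those with an odd block contribute zero. Since $\sum_{a\in S'}\langle a,a'\rangle^2\le1$, a pattern with two or more even blocks contributes at most $M^{2r}p^2$. The single block contributes at most $M^{2r}p\rho_1^{2r-4}\sum_{a\in S'}\langle a,a'\rangle^4$.

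By (2), $\sum_{a'}\langle a,a'\rangle^4\le C$ for each $a$, the sum running over the whole tree. It remains to note that $|S'|\le K$ and $|S''|\le(J+1)K$. □

### 4.2 The Denoising Criterion

For any random signal, $\Lambda(\eta)$ is at least the infimum over rules of
$$\mathrm E\,R(s,\hat{\mathcal P})\,\big/\,\mathrm E\max\{R^*(s),\eta K\}.\tag{22}$$

**Theorem 4.2** *If (H) holds and $\liminf n\eta^2>0$, then*
$$\Lambda(\eta)-1\asymp\frac1{\sqrt{\log(2+n\eta^2)}}.$$

*Proof.* Since $\sum_{v\in\mathcal P}\sqrt{n_v}\le K/\sqrt n$, Proposition 3.1 gives
$$\Lambda(\eta)\le1+\varepsilon+2c_\varepsilon/\sqrt{n\eta^2}.$$
When $n\eta^2$ is large, take $\varepsilon^2=C'/\log(n\eta^2)$, with $C'$ such that $c_\varepsilon\le C(n\eta^2)^{1/4}$. Otherwise take $\varepsilon=1$. This proves the upper bound.

*The two laws.* Let $T^2=C_0\log(2+n\eta^2)$, where $C_0$ is a large constant. For large $n$, the other constants below do not depend on $C_0$. Choose a real Schwartz function $k_*$ with spectrum in $\{1\le|\omega|\le2\}$ and $k_*(0)=1$, and set
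$$\nu(\theta)=T\,k_*''(T(\theta-\chi))\,e^{-(\theta-\chi)^2}.$$
Write $\nu^\pm$ for its positive and negative parts, and put $M=\chi/\sqrt\rho>\chi$. The substitution $\theta=\chi+t/T$ and the identity $\int t_+k_*''(t)\,dt=1$ give, for large $T$,
$$\int\gamma\nu=\frac{2\chi}T+O(T^{-2}),\quad\int f\nu^\pm\ge c,\quad\int(1+\theta^2)|\nu|\le C,\quad\int_{|\theta|>M}\theta^2|\nu|\le CT^{-6}.\tag{23}$$
Let $p=C_1\eta$, with $C_1$ such that $p\int f\nu^\pm\ge3\eta$. Complete $p\nu^\pm$ to probability laws by masses at zero, and let $\pi_\pm$ be their symmetrizations.

Up to a phase, $\hat\nu$ is the convolution of $e^{-\omega^2/4}$ with a bounded function which vanishes on $(-T,T)$. So $|\hat\nu|\le Ce^{-T^2/16}$ on $[-T/2,T/2]$, and
$$\Big|\int\nu\Big|+\|\nu*\varphi\|_\infty\le Ce^{-T^2/16}.$$
The Gaussian factor in $\nu$ also gives $|\nu*\varphi(y)|\le Ce^{-(y-\chi)^2/3}$. Bound $(\nu*\varphi)^2$ by the first estimate to the power $1/4$ times the second to the power $7/4$. Since $\pi_-*\varphi\ge\varphi/2$ and $7/12>1/2$, we obtain
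$$D(\pi_+,\pi_-)\le Cp^2e^{-T^2/64}.$$
Use the construction of Section 4.1 with $m=2$ and $j_0=j_1=J-1$. Then $N=2n$, and (19) gives $\Delta\le1/4$ if $C_0$ is large.

*The loss.* Obtain $s'$ from $s$ by replacing $\theta_a$ with $\theta'_a=\theta_a1_{\{|\theta_a|\le M\}}$. By (4) and (23),
$$\mathrm E\max_{\mathcal P}|R(s,\mathcal P)-R(s',\mathcal P)|\le C\eta KT^{-3}.\tag{24}$$
Let $\Gamma_0=\sum_{a'\notin S}\gamma(s'_{a'})$, the sum running over the whole tree. Apply Lemma 4.1, given the labels, with $\rho_1=\rho$ and $r=2+\lceil2\log T/\log(1/\rho)\rceil$. As $T=O(\sqrt{\log n})$,
$$\mathrm E\,\Gamma_0\le C\eta K\big(\rho^r+n^{-\beta+o(1)}\big)\le C\eta KT^{-2}.\tag{25}$$

Put $\Gamma_{v,i}=\sum_{a\in S_{v,i}}\gamma(\theta'_a)$. Let $\hat\iota_v=2$ if $\hat{\mathcal P}$ splits the band $v$, and $\hat\iota_v=1$ otherwise. Compare $\hat{\mathcal P}$ with the partition which uses depth $j_{\iota_v}$ in each band. By (3),
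$$R(s',\hat{\mathcal P})-R^*(s')\ge\sum_v1_{\{\hat\iota_v\ne\iota_v\}}\big(\Gamma_{v,\iota_v}-\Gamma_{v,3-\iota_v}\big)-\Gamma_0.$$
Given the labels, each difference in the sum has mean at least $\chi np/T$ and standard deviation $O(\sqrt{np})=o(np/T)$. By (20), $\mathrm P(\hat\iota_v\ne\iota_v)\ge1/4$. There are $K/(2n)$ bands, so (24) and (25) yield
$$\mathrm E\{R(s,\hat{\mathcal P})-R^*(s)\}\ge\eta K\,(c/T-C/T^2).$$

Finally, $R^*(s')\ge\sum_{a\in S}f(\theta'_a)-\Gamma_0$. Given the labels, this last sum has mean at least $2\eta K$ and standard deviation $O(\sqrt{\eta K})$. Hence
$$\mathrm E\max\{R^*(s),\eta K\}\le\mathrm E\,R^*(s)+C\eta K/T^2\le C'\eta K.$$
For large $C_0$, the ratio (22) is therefore at least $1+c'/T$. □

**Theorem 4.3** *Assume (H), $n\eta^2\to0$ and $J/\log\ell\to\infty$, with $\ell$ and $b$ as in (11). Then*
$$\Lambda(\eta)=\frac{\lambda(b)+o(1)}{\chi^2}\,\log\frac1{n\eta^2}.$$
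*When $\beta=1/2$, the constant $\lambda(b)$ equals $4/\pi$.*

*Proof.* The upper bound is Proposition 3.2, and the last assertion is in Lemma B.1. For the lower bound, fix $0<\tau<\sqrt{\lambda(b)}$ and $m\ge2$. Put
$$\theta_*=\tau\sqrt\ell,\qquad p=m\eta/\chi^2,\qquad d=\lceil2\log\ell/\log(1/\rho)\rceil,\qquad j_i=J-2d(m-i).$$
The assumption on $J$ ensures that $j_0\ge0$ for large $n$. Also $N=ne^{o(\ell)}$.

Lemma B.3 provides $\delta>0$ and symmetric laws $\pi_-$ and $\pi_+=\frac p2(\delta_{\theta_*}+\delta_{-\theta_*})+\pi'$, with $\pi'\ge0$, such that
$$\int\theta^2\,d(\pi'+\pi_-)\le C\eta e^{-\delta\ell},\qquad D(\pi_+,\pi_-)\le Ce^{-\delta\ell}/n.\tag{26}$$
Thus $\Delta\to0$. Let $s'$ retain only the coefficients drawn from the two-point part of $\pi_+$. Then
$$\mathrm E\|s'\|^2=(1+o(1))\,\theta_*^2pK/m .$$
By (4) and (26), $\mathrm E\max_{\mathcal P}|R(s,\mathcal P)-R(s',\mathcal P)|=o(\eta K)$.

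Given the labels, the number $Q$ of retained coefficients is binomial, with mean $(1+o(1))\eta K/\chi^2\to\infty$. Using depth $j_{\iota_v}$ in each band shows that $R^*(s')\le\chi^2Q$. Hence
$$\mathrm E\max\{R^*(s),\eta K\}=(1+o(1))\,\eta K.\tag{27}$$

We next bound the sum of $\gamma(s'_{a'})$ over $B_{\hat{\mathcal P}}$. Apply Lemma 4.1, given the labels, with $r=3$, $M=\theta_*$ and $\rho_1=\ell^{-2}$. It shows that all unexposed nodes together contribute, in expectation, at most
$$C\ell^3pK(\ell^{-4}+Jp)=o(\eta K).$$

An exposed node $w$ contributes at most $e_w=\|\Pi_ws'\|^2$, where $\Pi_w$ is the projection onto the span of $B_w$. Only the atoms of $w$ which meet the labelled arc can have nonzero coefficients. Given the labels, we therefore have
$$\mathrm E\,e_w\le(1+o(1))\frac{p\theta_*^2n_w}m,\qquad\operatorname{Var}e_w\le2p\theta_*^4\sum_{a,a'\in S}\langle\Pi_wa,a'\rangle^2\le2p\theta_*^4n_w .$$
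By (1), the standard deviations sum to $O(\theta_*^2K\sqrt{p/n})$. This is $o(\theta_*^2pK)$, because $np\to\infty$. Combining these bounds with (3) and (21), we find
$$\mathrm E\,R(s,\hat{\mathcal P})\ge\Big(1-\frac1m-o(1)\Big)\frac{\theta_*^2pK}m=\Big(1-\frac1m-o(1)\Big)\frac{\tau^2\ell}{\chi^2}\,\eta K .$$
Divide by (27), and let $m\to\infty$ and $\tau^2\uparrow\lambda(b)$. □

For $1/2<\beta\le3/4$, a fraction $\eta$ of $n$ coefficients becomes detectable against pure noise at squared amplitude $(1+o(1))\ell$ [In1, DJi]. Since $\lambda(b)\ge4/\pi>1$, the best basis can stay hidden even though its coefficients are detectable. In the proof, they are imitated at the competing depths by components of negligible energy.

### 4.3 The Entropy Criterion

**Theorem 4.4** *There is an integer $J_0$, depending only on the filter, such that $\Xi\asymp K/\log n$ whenever $n\to\infty$ and $J_0\le J\le n^{o(1)}$.*

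*Proof.* The upper bound is Proposition 3.3.

*The two laws.* Let $\mu_+=\frac12\delta_0+\frac12\mathrm N(0,2)$ and $\mu_-=\mathrm N(0,1)$. For a small fixed $\varepsilon>0$, put $q=(\mu_+-\mu_-)*k_\varepsilon$. This is an even Schwartz function of integral zero. The moments of $\mu_\pm$ agree up to order three, so Taylor's formula gives $\int|t|^i|q(t)|\,dt=O(\varepsilon^{4-i})$ for $0\le i\le4$. Define
$$\pi^\circ_\pm=\frac{\mu_\pm+q^\mp}{1+\|q\|_1/2}.$$
These laws are symmetric and have all moments, and their fourth moments are bounded uniformly in $\varepsilon$. A variable $X$ of law $\pi^\circ_\pm$ can be coupled with a variable $X'$ of law $\mu_\pm$ so that $\mathrm E(X-X')^2=O(\varepsilon^2)$. The Fourier transforms of $\pi_+^\circ$ and $\pi_-^\circ$ agree on $[-\varepsilon/2,\varepsilon/2]$.

Let $T^2=128\log n$, and let $\pi_\pm$ be the law of $\varepsilon X/T$. The transforms of $\pi_\pm$ agree on $[-T/2,T/2]$, so
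$$\|(\pi_+-\pi_-)*\varphi\|_1\le2\|\varphi-\varphi*k_{T/2}\|_1\le Ce^{-T^2/64}=Cn^{-2}.$$
Use the construction of Section 4.1 with $m=2$ and $j_i=J-2d(2-i)$, where $d$ is fixed so that $\rho^{2d}\le1/100$. Put $J_0=4d$. Then $N=O(n)$ and $\Delta\to0$.

Multiplying a signal by $c$ multiplies its regret by $c^2$. We may therefore work with $s^\circ=(T/\varepsilon)s=\sum_{a\in S}X_aa$.

*The criterion at each node.* Condition on the labels. In every node, all but a fraction $O(1/n)$ of the atoms $a'$ lie at distance more than $L2^J$ from the ends of the arcs. For these atoms, $\sum_{a\in S}\langle a,a'\rangle^2=1$. Replacing each $X_a$ by $X_a'$ changes $\mathrm E\,\mathcal I(s^\circ_{a'})$ by $O(\varepsilon)$, since
$$|\mathcal I(t)-\mathcal I(t')|\le C|t-t'|(1+t^2+t'^2).$$
After this replacement, the coefficient has the law of $\sqrt VZ$, where $V=\sum_a\langle a,a'\rangle^2V_a$ is independent of $Z$. The $V_a$ are independent, uniform on $\{0,2\}$ for $a\in\bigcup_vS_{v,\iota_v}$, and equal to 1 otherwise. Thus
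$$\mathrm E\,\mathcal I(\sqrt VZ)=\mathrm E\,\mathcal I(Z)+\mathrm E\,V\log V,\qquad0\le\mathrm E\,V\log V\le\min(\log2,\operatorname{Var}V).$$
Let $\mathcal I_w=\sum_{a'\in B_w}\mathcal I(s^\circ_{a'})$. Up to $O(\varepsilon+1/n)$, the quantity $\mathrm E\,\mathcal I_w/n_w-\mathrm E\,\mathcal I(Z)$ is

- equal to $\frac12\log2$ at the nodes of depth $j_{\iota_v}$ in each band $v$;
- at most $\frac12\log2$ at the other exposed nodes;
- at most $\rho^{2d}$ at the unexposed nodes.

The terms of $\mathcal I_w$ have bounded variances, and each is independent of all but $O(n_w/n)$ of the others. The standard deviations of all the $\mathcal I_w$ therefore sum to $O(JK/\sqrt n)=o(K)$. By (21), the expected regret for $s^\circ$ is at least
$$K\big(\tfrac14\log2-\rho^{2d}-O(\varepsilon)-o(1)\big)\ge K/8,$$
provided that $\varepsilon$ is small.

*The energy constraint.* The regret for $s^\circ$ never exceeds $\|s^\circ\|^2\log K$. Given the labels, $\|s^\circ\|^2$ has mean at most $2K$ and variance $O(K)$. For large $n$, the event $\|s\|^2>AK$ implies $\|s^\circ\|^2>4K$, so it contributes $O(\sqrt K\log K)=o(K)$ to the expected regret. Discarding this event and scaling back gives $\Xi\ge\varepsilon^2K/(9T^2)$. □

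## 5 Conclusion

We have determined how well a wavelet packet search can recover a best basis of the noiseless signal. Under (H), the search for the denoising criterion is asymptotically lossless when $n\eta^2\to\infty$. When $n\eta^2\to0$ and the tree is deep enough, it loses the factor $(\lambda(b)+o(1))\ell/\chi^2$. For entropy, under the conditions of Theorem 4.4, the regret per sample decays only as $1/\log n$, although the criterion per sample fluctuates on the scale $n^{-1/2}$ under pure noise. In each case, an additive criterion is as good as any other rule, to the precision stated.

These results concern the basis. They do not remove the logarithmic cost of thresholding in it. The criterion of Proposition 3.2 depends on $\eta$ and comes from an existence argument. An explicit version which adapts to $\eta$ remains to be found, as does a closed form for $\lambda(b)$ at finite $b$.

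# Appendices

## A Correlations between Wavelet Packets

We prove (2). Define operators on $\ell^2(\mathbb Z)$ by $(H_0c)_k=\sum_lh_{l-2k}c_l$ and $(H_1c)_k=\sum_lg_{l-2k}c_l$. Their adjoints are isometries. Let $H$ be a product of $d\ge1$ of these operators.

Atoms in nodes which are not nested are orthogonal. For nested nodes $d$ levels apart, the nonzero inner products are entries $(H\delta_l)_0=(H^*\delta_0)_l$. Periodization causes no overlap, since $n\ge L$.

The $z$-transform of $H^*c$ is $c(z^{2^d})$ times a product of filters in $z,z^2,\dots,z^{2^{d-1}}$. Diameters of supports add under multiplication. So, for finitely supported $c\ne0$, the support of $H^*c$ has diameter at least $2^d-1$. In particular, every entry of the unit vector $H^*\delta_0$ has modulus less than 1.

Let $\mathcal V$ be the set of sequences supported on some $L$ consecutive integers. Both $H_0$ and $H_1$ map $\mathcal V$ into itself. Choose $d_0$ with $2^{d_0}>L$, and let $H$ have length $d_0$. If $\|Hc\|=\|c\|$ for a nonzero $c\in\mathcal V$, then $c=H^*Hc$ has a support of diameter at least $L$, which is impossible.

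There are finitely many such products, and finitely many positions of the support modulo $2^{d_0}$. By compactness, $\|Hc\|\le\alpha\|c\|$ on $\mathcal V$ for some $\alpha<1$. Products of length $d$ then satisfy $\|H\delta_l\|\le\alpha^{\lfloor d/d_0\rfloor}$. Together with the strict bound for each $d\ge1$, this proves (2).

## B The Extremal Problem

Throughout this appendix, $\zeta=t+i\omega$.

**Lemma B.1** *The function $\lambda$ is nonincreasing and takes values in $[4/\pi,2]$. Moreover, $\lambda(0+)=2$ and $\lim_{b\to\infty}\lambda(b)=\lambda(\infty)=4/\pi$.*

*Proof.* Monotonicity is clear. The function $-\frac12\operatorname{Re}(\zeta-\sqrt2)^2$ belongs to every $\mathcal A_b$, so $\lambda\le2$.

*Small $b$.* Let $b\le1$ and $\psi\in\mathcal A_b$. By the three lines theorem,
$$\sup_\omega\{\psi(t+i\omega)+(t^2-\omega^2)/2\}$$
is convex in $t$. By (12), it is at most $b/2$ at $t=t_0=\sqrt{(1+b)/2}$, and at most $b/2+2t_0^2$ at $t=2t_0$. Hence $\psi(t)\le b/2-(2t_0-t)^2/2$ on $[t_0,2t_0]$. Also $\Psi_b<0$ on $[0,1)$. It follows that $\lambda(b)\ge(\sqrt{2+2b}-\sqrt b)^2$, which tends to 2.

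*The case $b=\infty$.* Let $\Omega=\{t>0,\ t^2-\omega^2>1/2\}$. Define an even function $\psi_0$ by
$$\psi_0(\zeta)=\operatorname{Re}\int_1^\zeta\sqrt{1-y^2}\,dy\ \text{ on }\Omega\setminus[1,\infty),\qquad\psi_0(\zeta)=\frac{|\zeta|^2}2-\frac\pi8\ \text{ off }\Omega\cup(-\Omega),$$
with the principal square root. It extends continuously by zero to the slit $[1,\infty)$. There, its derivative into either half-plane is $\sqrt{t^2-1}\ge0$.

On $\partial\Omega$, we have $\sqrt{1-\zeta^2}=\bar\zeta$, so the gradients of the two expressions agree. Their values agree at $1/\sqrt2$, and hence on all of $\partial\Omega$. Thus $\psi_0$ is subharmonic.

In $\Omega$, we have $\operatorname{Re}\zeta^2>1/2$, which implies $\operatorname{Re}\sqrt{1-\zeta^2}\le t$. Integrating horizontally from $\partial\Omega$ shows that $\psi_0\le|\zeta|^2/2-\pi/8$ everywhere. On the real line, $\psi_0$ is negative for $|t|<1$ and zero otherwise. Therefore
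$$\psi_\infty(\zeta)=\frac4\pi\,\psi_0\Big(\frac{\sqrt\pi}2\zeta\Big)$$
belongs to $\mathcal A_\infty$, and its first positive zero is $2/\sqrt\pi$.

Conversely, let $\psi\in\mathcal A_\infty$, and put $G(\zeta)=\frac\pi4\psi(2\zeta/\sqrt\pi)-\psi_0(\zeta)$. This function is subharmonic on $\Omega\setminus[1,\infty)$, nonpositive on the boundary of that domain, and at most $C(1+|\zeta|^2)$. The upper and lower halves of $\Omega$ lie in sectors of opening $\pi/4$. By the Phragmén–Lindelöf principle, $G\le\max(0,\max_{[1/\sqrt2,1]}G)$ on $\Omega$. A positive maximum would be interior, which the maximum principle rules out. So $G\le0$, $\Psi_\infty=\psi_\infty$ on $\mathbb R$, and $\lambda(\infty)=4/\pi$.

*Large $b$.* Fix $\varepsilon>0$. Take a smooth, compactly supported $\vartheta:\mathbb C\to[0,1]$, equal to 1 on $|\zeta|\le2$, with $|\nabla\vartheta|\le\varepsilon'/|\zeta|$ and $|\nabla^2\vartheta|\le\varepsilon'/|\zeta|^2$. A slowly varying function of $\log|\zeta|$ will do.

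For $|\zeta|\ge2$, we have $|\psi_\infty|\le C|\zeta|^2$ and $|\nabla\psi_\infty|\le C|\zeta|$. So $\vartheta\psi_\infty+\varepsilon\omega^2$ is subharmonic if $\varepsilon'$ is small. After the substitution $\zeta\mapsto\zeta/\sqrt{1+2\varepsilon}$, it satisfies (12) for all large $b$. Hence $\lambda(b)\le4(1+2\varepsilon)/\pi$ for these $b$. □

We will use Hörmander's theorem [Ho1, Theorem 4.4.2] in the following form. If $\Phi$ is subharmonic on $\mathbb C$, $\zeta_1\in\mathbb C$ and $\int|F_0|^2e^{-\Phi}<\infty$, then $\bar\partial F_1=F_0$ has a solution with
$$\int|F_1|^2e^{-\Phi}(1+|\zeta-\zeta_1|^2)^{-2}\le\int|F_0|^2e^{-\Phi}.$$

**Lemma B.2** *Let $0<b<\infty$ and $\tau>\sqrt{\lambda(b)}$. There is $\delta\in(0,\min(1,b))$ such that, for all large $\ell$, some even entire function $W$ increases on $[0,\infty)$ from 0 to 1 and satisfies (14)–(16).*

*Proof.* Choose $\tau_1\in[1,\tau)$ with $\Psi_b(\tau_1)=0$. By the three lines theorem, every $\psi\in\mathcal A_b$ satisfies
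$$\psi(t+i\omega)\le\sqrt b\,|\omega|\qquad(|\omega|\le\sqrt b).\tag{28}$$
Averaging $\psi$ with a smooth radial kernel of small radius $r$ does not decrease it. By (12) and (28), subtracting $r^2+r\sqrt b$ returns the average to $\mathcal A_b$. So, for any small $\varepsilon>0$, there is a continuous $\psi\in\mathcal A_b$ with $\psi(\tau_1)>-\varepsilon^2$. Put
$$\ell'=\frac\ell{1-7\varepsilon/4},\qquad\zeta_1=\tau_1\sqrt{\ell'},\qquad\Phi(\zeta)=(1-2\varepsilon)\,\ell'\,\psi(\zeta/\sqrt{\ell'}).$$
For large $\ell$, we have $\Phi\ge-\varepsilon^2\ell'$ on the unit disc about $\zeta_1$.

Let $\vartheta$ be a cutoff of fixed shape, supported in that disc and equal to 1 near $\zeta_1$. Apply Hörmander's theorem to $F_0=\bar\partial\vartheta$ with the weight $\Phi+2\log|\zeta-\zeta_1|$. The solution $F_1$ is holomorphic near $\zeta_1$ and must vanish there. So $F=\vartheta-F_1$ is entire, $F(\zeta_1)=1$, and
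$$\int|F|^2e^{-\Phi}(1+|\zeta-\zeta_1|^2)^{-3}\le Ce^{\varepsilon^2\ell'}.$$
Put $G(\zeta)=F(\zeta)\overline{F(\bar\zeta)}\,e^{-\varepsilon(\zeta-\zeta_1)^2/2}$. The mean value inequality on unit discs gives
$$|G(\zeta)|\le C(1+|\zeta-\zeta_1|)^6\exp\Big\{\varepsilon^2\ell'+\frac\varepsilon2\big(\omega^2-(t-\zeta_1)^2\big)+\Theta\Big\}.\tag{29}$$
By (12) and (28), we may take for $\Theta$ any of
$$\Theta_1=\frac{1-2\varepsilon}2\big((|\zeta|+1)^2-\ell'\big),\qquad\Theta_2=\frac{1-2\varepsilon}2\big((|\omega|+1)^2+b\ell'\big),\qquad\Theta_3=2\sqrt{b\ell'},$$
the last being valid for $|\omega|\le1$.

We have $G\ge0$ on $\mathbb R$ and $G(\zeta_1)=1$. By Cauchy's estimate and the bound with $\Theta_3$, $G\ge1/2$ on an interval of length $e^{-\varepsilon^2\ell'-o(\ell)}$ about $\zeta_1$. Hence $c_G=\int|t|G(t)\,dt\ge e^{-\varepsilon^2\ell'-o(\ell)}$. Define
$$W(\zeta)=\frac1{c_G}\int_0^\zeta y\,\big(G(y)+G(-y)\big)\,dy .$$
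This function is even and entire, and it increases on $[0,\infty)$ from 0 to 1.

For (14), use $\Theta_1$ and the inequality $-(t-\zeta_1)^2\le t^2-\ell'/2$, and integrate along $[0,\zeta]$. Up to a polynomial in $|\zeta|$ and a factor $e^{o(\ell)}$, $|W(\zeta)|$ is at most
$$\exp\Big\{\frac{1-\varepsilon}2|\zeta|^2+|\zeta|-\Big(1-\frac{3\varepsilon}2-4\varepsilon^2\Big)\frac{\ell'}2\Big\}.$$
Here $(1-3\varepsilon/2-4\varepsilon^2)\ell'=(1+\varepsilon/4+O(\varepsilon^2))\ell$.

For (15), we may assume $t\ge0$. Then $1-W(\zeta)$ is the integral of $W'$ along the horizontal half-line to the right of $\zeta$. Use $\Theta_2$ and the Gaussian decay in (29). Up to a polynomial in $|\omega|$ and a factor $e^{o(\ell)}$, the left side of (15) is at most
$$\exp\Big\{\frac{1-\varepsilon}2\omega^2+|\omega|+\big((1-2\varepsilon)b+4\varepsilon^2\big)\frac{\ell'}2\Big\}.$$
Here $((1-2\varepsilon)b+4\varepsilon^2)\ell'=(b-b\varepsilon/4+O(\varepsilon^2))\ell$.

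For (16), note that $\tau\sqrt\ell-\zeta_1\ge(\tau-\tau_1)\sqrt\ell/2$ when $\varepsilon$ is small. Using $\Theta_3$, the left side of (16) is at most
$$\exp\{2\varepsilon^2\ell'-\varepsilon(\tau-\tau_1)^2\ell/8+o(\ell)\}.$$
All three bounds follow on fixing $\varepsilon$ small, and then $\delta$ small. □

**Lemma B.3** *Assume (H) and $n\eta^2\to0$. Fix $0<\tau<\sqrt{\lambda(b)}$, let $\theta_*=\tau\sqrt\ell$, and let $p$ be a fixed multiple of $\eta$. There is $\delta>0$ such that, for large $n$, (26) holds for some symmetric laws $\pi_-$ and $\pi_+=\frac p2(\delta_{\theta_*}+\delta_{-\theta_*})+\pi'$, with $\pi'\ge0$.*

*Proof.* Choose $\alpha>1$ with $\alpha\tau<\sqrt{\lambda(b)}$, and then $\delta\in(0,1/2)$ with $\Psi_b(\alpha\tau)<-2\delta$. Let $\mu$ be the probability density proportional to $(1+\theta^2)^{-2}$. Put
$$q=\varphi+\eta\,\mu*\varphi,\qquad\varphi_\theta=\varphi(\cdot-\theta),\qquad r=e^{(1/2-\delta)\ell},$$
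and let $\|\cdot\|_*$ be the norm of $L^2(dy/q)$. Since $\mu*\varphi(y)\ge c(1+y^2)^{-2}$,
$$\|\varphi\|_*\le1,\qquad\|\varphi_\theta\|_*\le C\eta^{-1/2}(1+\theta^2).\tag{30}$$

We claim that, for large $n$, some finitely supported signed measure $\nu$ satisfies
$$\int(1+\theta^2)\,d|\nu|\le e^{-\delta\ell},\qquad\|\varphi_{\theta_*}-\nu*\varphi\|_*\le r.\tag{31}$$
Suppose not. The functions $\nu*\varphi$ allowed by the first condition, enlarged by the ball of radius $r$, form a convex set with nonempty interior which misses $\varphi_{\theta_*}$. By the Hahn–Banach theorem, there is $u\in L^2(q\,dy)$ such that $U(\theta)=\int u\varphi_\theta$ satisfies
$$1=U(\theta_*)\ge r\|u\|_{L^2(q)}+e^{-\delta\ell}\sup_{\theta\in\mathbb R}\frac{|U(\theta)|}{1+\theta^2}.$$
The function $U$ is entire, and
$$|U(\zeta)|\le e^{\delta\ell+(|\zeta|^2-\ell)/2},\qquad|U(\zeta)|\le C(1+t^2)\sqrt{n\eta}\;e^{\delta\ell+\omega^2/2},\qquad|U(t)|\le(1+t^2)e^{\delta\ell}.$$
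The first bound is Cauchy–Schwarz in $L^2(\varphi\,dy)$. The second follows from $|\varphi_\zeta|=e^{\omega^2/2}\varphi_t$ and (30).

Let $U_1(\zeta)=U(\zeta)\operatorname{sinc}^2(\zeta-\theta_*)$, where $\operatorname{sinc}y=(\sin y)/y$. We have
$$(1+t^2)\,|\operatorname{sinc}(\zeta-\theta_*)|^2\le C\ell e^{2|\omega|}\le C'\ell e^{(\alpha^2-1)\omega^2/2}.$$
In view of (11), the subharmonic function
$$\psi(\zeta)=\ell^{-1}\log|U_1(\sqrt\ell\,\zeta/\alpha)|-2\delta$$
therefore satisfies (12) for large $n$. But $\psi(\alpha\tau)=-2\delta>\Psi_b(\alpha\tau)$, a contradiction. This proves (31).

Now put
$$\tilde\pi_+=p\,\delta_{\theta_*}+p\nu^-+\eta e^{-\delta\ell}\mu+c_+\delta_0,\qquad\tilde\pi_-=p\nu^++\eta e^{-\delta\ell}\mu+c_-\delta_0,$$
where the numbers $c_\pm\to1$ make the total masses equal to 1. Then $\tilde\pi_-*\varphi\ge e^{-\delta\ell}q$, and
$$(\tilde\pi_+-\tilde\pi_-)*\varphi=p\big(\varphi_{\theta_*}-\nu*\varphi-(1-\nu(\mathbb R))\varphi\big).$$
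By (30) and (31),
$$D(\tilde\pi_+,\tilde\pi_-)\le e^{\delta\ell}p^2(r+2)^2\le Ce^{-\delta\ell}/n.$$
The bound on second moments follows from (31). Symmetrizing $\tilde\pi_\pm$ completes the proof. □
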